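# Sharp condition numbers of diagonally scaled circulant preconditioners for space fractional nonlinear Schrödinger equations with repulsive nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearly implicit schemes for repulsive space fractional Schrödinger equations of order $1<\alpha\le2$ produce Toeplitz-plus-diagonal systems. Zhang, Yang and Chen precondition them by a diagonal matrix times a circulant matrix, and observe a mesh dependence that fades as $\alpha$ decreases. We determine how much of this dependence, measured by the condition number in the energy norm, can be removed by choosing the factors freely. Suppose that the time step is fixed, the potential is bounded, and there are $M$ grid points per direction. The best positive definite circulant gives a condition number of order $M^{\alpha-1}$. We prove that, in every dimension, the best positive definite diagonal–circulant–diagonal product gives exactly the order $M^{(\alpha-1)/2}$, and we construct such a product. In one dimension, the best sum of $m$ positive semidefinite products gives exactly the order $M^{(\alpha-1)/(2m)}$, with constants independent of $m$. Hence $\Theta(\log M)$ terms are necessary and sufficient for a bounded condition number. In one dimension the single-product lower bound also holds for arbitrary complex factors, for a field-of-values version of the condition number. The lower bounds concern condition numbers and contraction factors, not GMRES iteration counts.

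**Key words.** circulant matrix, diagonal scaling, fractional derivative, lower bound, nonlinear Schrödinger equations, preconditioning, Toeplitz matrix

**MSC codes.** 65F08, 65F10, 65F35, 15B05

## 1. Introduction

Fractional Schrödinger equations describe quantum systems with nonlocal dispersion. A standard model is the coupled system

$$
\begin{cases}
\imath u_t-\gamma(-\Delta)^{\alpha/2}u+\rho(|u|^2+\beta|v|^2)u=0,\\
\imath v_t-\gamma(-\Delta)^{\alpha/2}v+\rho(|v|^2+\beta|u|^2)v=0,
\end{cases}\tag{1.1}
$$

with $1<\alpha\le2$, $\gamma>0$, $\beta\ge0$ and, in the repulsive case, $\rho<0$. With Dirichlet conditions, the scheme of Wang, Xiao and Yang [1] requires at each time level the solution of systems with matrix $\imath I+D-T$. Here $T$ is positive definite Toeplitz, and $D$ is diagonal and nonpositive.

Zhang, Yang and Chen [2] introduced the diagonal and normal with circulant-block (DNCB) preconditioner for these systems. In complex notation it is

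$$
P_{\rm DNCB}=(\omega I-D)\bigl(C+(\omega+\imath)I\bigr),\tag{1.2}
$$

where $\omega>0$ and $C$ is a circulant approximation of $T$. Their iteration counts grow with the number $M$ of grid points, more slowly for smaller $\alpha$. They relate this to the $O(M)$ condition number of circulant preconditioning for the Laplacian. As future work they list an analysis of the effect, other approximations of $T$, and higher dimensions. Since (1.2) already contains a diagonal factor, we ask how well any choice of diagonal and circulant factors can do.

When no diagonal factor is present, the obstruction is well understood. For $\alpha=2$, the order $M$ was obtained by Chan and Chan [3] with circulants and by Huckle [4] with skew-circulants. Manteuffel and Parter [5] explained why mismatched boundary conditions prevent uniform bounds. The negative results in [6, 7] concern matrix algebras diagonalized by a fixed transform, so they do not cover scaled circulants. The sine transform respects the boundary condition and gives a bounded condition number for $T$ [8]. It was applied to fractional Schrödinger equations in [9].

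When diagonal factors are present, they usually absorb a variable coefficient or a potential, as in [10, 11, 12] and in (1.2). Weights that vanish at the boundary occur in operator preconditioning on open curves [13], with operators that are not circulant. We know of no earlier work that optimizes over all diagonal and circulant factors together.

In this paper we carry out that optimization, up to constant factors, for bounded potentials. Let $R$ be the effective grid size defined in (2.1); it is of order $M$ when the time step is fixed. In the table, $W$ and $W_l$ are arbitrary complex diagonal matrices, and $\Gamma$ and $\Gamma_l$ are arbitrary positive semidefinite circulant or Toeplitz matrices.

| Positive definite approximate inverse | Dimension | Order of the best condition number |
|---|---|---|
| $\Gamma$ (baseline, Remark 5.1) | any | $R^{\alpha-1}$ |
| $W\Gamma W^*$ (Theorems 4.1 and 5.1) | any | $R^{(\alpha-1)/2}$ |
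| $\sum_{l=1}^mW_l\Gamma_lW_l^*$ (Theorems 4.1 and 5.2) | one | $R^{(\alpha-1)/(2m)}$, uniformly in $m$ |

Thus scaling halves the exponent without additional Fourier transforms, and no scaling in this class does better. For the Laplacian, the classical order $M$ becomes $\sqrt M$. Our optimal product combines a power of the distance to the boundary with a circulant of order $(\alpha+1)/2$ instead of $\alpha$. Changing the circulant is necessary in one dimension: with Strang's circulant and fixed $\omega$, no diagonal factors improve on $R^{\alpha-1}$ (Theorem 5.3). That theorem also extends the one-dimensional lower bound $R^{(\alpha-1)/2}$ to non-Hermitian products such as (1.2), in a field-of-values sense.

The rest of the paper is arranged as follows. Section 2 describes the discrete systems and proves three estimates for them. Section 3 relates the condition number to an iteration method. Section 4 constructs the preconditioners, and Section 5 proves the lower bounds. Section 6 discusses the cost, and Section 7 concludes.

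## 2. Discretization of the space fractional equations

We work on the grid $\Omega=\{1,\dots,M\}^d$ with $M\ge2$, mesh size $h$ and time step $\tau$. For $d>1$ we use the sum of the one-dimensional operators, as in [9]. Let

$$
c_k=\frac{(-1)^k\Gamma(\alpha+1)}{\Gamma(\alpha/2-k+1)\Gamma(\alpha/2+k+1)},\qquad L_1=[c_{j-k}]_{j,k=1}^M .
$$

Let $L$ be the Kronecker sum of $d$ copies of $L_1$, and put $T=\mu L$ with $\mu=\gamma\tau/h^\alpha$. After a change of sign and complex conjugation, each linear system of the scheme takes the form

$$
Ax=\mathbf b,\qquad A=T-D+\imath I .
$$

Throughout, we assume that $\mu\ge1$ and $0\preceq-D\preceq\Lambda I$. The second condition holds whenever $\tau$ and the computed solution stay bounded. No smoothness of $D$ is required. We put

$$
K=T-D+I,\qquad R=\min\{M,\mu^{1/\alpha}\},\qquad s=\alpha-1,\qquad \nu=\frac s4,\qquad \sigma=\alpha-2\nu=1+2\nu .\tag{2.1}
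$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $\alpha$, $d$ and $\Lambda$. On a fixed domain, $R$ has order $M$ for fixed $\tau$, and order $M^{1-1/\alpha}$ for $\tau$ proportional to $h$.

For $p\in\{\alpha,\sigma\}$, let $a_t^{(p)}$ denote $-c_t$ with $\alpha$ replaced by $p$. The standard properties of these coefficients [14] give

$$
f_p(\theta):=|2\sin(\theta/2)|^p=\sum_{t\ge1}a_t^{(p)}|1-e^{\imath t\theta}|^2 .
$$

If $p<2$, then $a_t^{(p)}\asymp t^{-1-p}$ by Stirling's formula. If $p=2$, then $a_1^{(p)}=1$ and the other coefficients vanish. In both cases, for every $r>0$,

$$
\sum_{t\le r}a_t^{(p)}t^2\lesssim r^{2-p},\qquad \sum_{t\ge r}a_t^{(p)}t^{b}\lesssim r^{b-p}\quad(b=0\text{ or }b=2\nu).\tag{2.2}
$$

Let $C_p$ be the $d$-level circulant with eigenvalues $\sum_{n=1}^df_p(2\pi k_n/M)$. A *step* of length $t\ge1$ leads from $x\in\Omega$ to $y=x+t\mathbf e_n$, taken modulo $M$, where $\mathbf e_n$ is a coordinate direction. Summing over all $x$, $n$ and $t$, we have

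$$
\mathcal E_p(v):=v^*C_pv=\sum_{\rm steps}a_t^{(p)}|v(y)-v(x)|^2 .
$$

We also define

$$
\delta_n(x)=\min\{x_n,M+1-x_n\},\qquad \delta=\min\{R,\delta_1,\dots,\delta_d\},\qquad \mathcal H_p(v)=\sum_{x\in\Omega}\delta(x)^{-p}|v(x)|^2 .
$$

Then $1\le\delta\le R$, and $|\delta(y)-\delta(x)|\le t$ for every step. The first lemma replaces the Dirichlet condition by a potential on the periodic grid.

**Lemma 2.1.** *For every $u$, we have $u^*Ku\asymp\mu\bigl(\mathcal E_\alpha(u)+\mathcal H_\alpha(u)\bigr)$.*

*Proof.* Write $a_t=a_t^{(\alpha)}$. Let $J(u)$ be the part of $\mathcal E_\alpha(u)$ coming from steps that do not wrap around. Then

$$
u^*Lu=J(u)+\sum_xV(x)|u(x)|^2,\qquad V(x)=\sum_{n=1}^d\Bigl(\sum_{t\ge x_n}a_t+\sum_{t\ge M+1-x_n}a_t\Bigr).
$$

A step that wraps around has $t\ge M+1-x_n$ and $t\ge y_n$. Such steps therefore contribute at most $2\sum V|u|^2$ to $\mathcal E_\alpha(u)$. Since $V\lesssim\delta^{-\alpha}$ by (2.2), we obtain

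$$
\tfrac12\mathcal E_\alpha(u)\le u^*Lu\lesssim\mathcal E_\alpha(u)+\mathcal H_\alpha(u).
$$

The upper bound for $K$ follows, because $1\le\mu\delta^{-\alpha}$.

Next, $\sum_x\delta_n^{-\alpha}|u|^2\lesssim u^*Lu$. For $\alpha<2$ this follows from $V\gtrsim\delta_n^{-\alpha}$. For $\alpha=2$ it is the discrete Hardy inequality on each grid line. Finally,

$$
\delta^{-\alpha}\le\mu^{-1}+M^{-\alpha}+\sum_n\delta_n^{-\alpha},\qquad M^{-\alpha}\le\delta_1^{-\alpha}.
$$

Hence $\mu\mathcal H_\alpha(u)\lesssim u^*Ku$. $\square$

**Lemma 2.2.** *Let $p\in\{\alpha,\sigma\}$ and $1\le r\le r'\le R$. Then*

$$
\sum_x\max\{\delta(x),r\}^{-p}|v(x)|^2\lesssim(r'/r)^{p-1}\bigl(\mathcal E_p(v)+(r')^{-p}\|v\|^2\bigr).
$$

*Proof.* Since $p>1$ and $r'\le M$,

$$
\frac1M\sum_{k=0}^{M-1}\frac1{f_p(2\pi k/M)+(r')^{-p}}\lesssim\frac{(r')^p}M+\int_0^\infty\frac{d\theta}{\theta^p+(r')^{-p}}\lesssim(r')^{p-1}.
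$$

Apply the Cauchy–Schwarz inequality to the discrete Fourier expansion on each line in direction $n$, and sum over the lines. For every $j$ this gives

$$
\sum_{x:\,x_n=j}|v(x)|^2\lesssim(r')^{p-1}\bigl(\mathcal E_p(v)+(r')^{-p}\|v\|^2\bigr).
$$

Now use $\max\{\delta,r\}^{-p}\le(r')^{-p}+\sum_n\max\{\delta_n,r\}^{-p}$ and $\sum_{j\ge1}\max\{j,r\}^{-p}\lesssim r^{1-p}$. $\square$

For the lower bounds we write

$$
[v]:=\mu\,v^*K^{-1}v=\mu\max_{u\ne0}\frac{|v^*u|^2}{u^*Ku}.
$$

For $y\in\mathbb C^{M^{d-1}}$, the vector $e_j\otimes y$ equals $y$ on the layer $x_1=j$ and vanishes elsewhere. When $d=1$, $y$ is a scalar.

**Lemma 2.3.**

(i) *For $1\le j\le M$, we have $[e_j\otimes y]\lesssim j^s\|y\|^2$. For $1\le j<j+t\le M$, we have $[(e_j-e_{j+t})\otimes y]\lesssim t^s\|y\|^2$.*

(ii) *For every integer $1\le j\le R/2$, there is $y\ne0$ with $[e_j\otimes y]\gtrsim j^s\|y\|^2$.*

(iii) *If $d=1$ and $v$ is supported on the powers of $3$ not exceeding $R/2$, then $[v]\gtrsim\sum_jj^s|v_j|^2$.*

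*Proof.* Extend $u\in\mathbb C^M$ by zero to $\mathbb Z$. The Cauchy–Schwarz inequality for its Fourier integral gives

$$
|u_j-u_{j+t}|^2\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|1-e^{\imath t\theta}|^2}{f_\alpha(\theta)}\,d\theta\cdot u^*L_1u\lesssim t^s\,u^*L_1u .
$$

Since $u_0=0$, we also have $|u_j|^2\lesssim j^su^*L_1u$. Summing over the lines in the first direction proves (i).

For (ii), let $g_j(k)=\max\{0,1-2|k-j|/j\}$. This function is supported in $(j/2,3j/2)$ and satisfies $g_j(j)=1$. Moreover $\|g_j\|^2\asymp j$ and $\|\nabla g_j\|^2\lesssim1/j$, where $\nabla$ is the forward difference on $\mathbb Z$. Hölder's inequality for the Fourier integral gives

$$
g_j^*L_1g_j\le\|g_j\|^{2-\alpha}\|\nabla g_j\|^\alpha\lesssim j^{-s}.
$$

Put $y=g_j^{\otimes(d-1)}$ and $u=g_j\otimes y$. Since $1\le\mu j^{-\alpha}$, we get $u^*Ku\lesssim\mu j^{-s}\|y\|^2$. Also $(e_j\otimes y)^*u=\|y\|^2$, which proves (ii).

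For (iii), the functions $g_j$ with $j$ a power of $3$ are nonnegative and have disjoint supports. Their Gram matrix $H=[g_j^*Kg_k]$ is therefore positive definite with nonpositive off-diagonal entries. For any vector $z$, the inequality $|z|^{\top}H|z|\ge0$ then implies $z^*Hz\le2\sum_jH_{jj}|z_j|^2$. Take $u=\sum_jj^sv_jg_j$. Then

$$
v^*u=\sum_jj^s|v_j|^2,\qquad u^*Ku\lesssim\mu\sum_jj^s|v_j|^2,
$$

which proves (iii). $\square$

## 3. The diagonal–circulant–diagonal iteration method

Let $\mathcal G_m$ be the set of positive definite matrices

$$
G=\sum_{l=1}^mW_l\Gamma_lW_l^*,\tag{3.1}
$$

where each $W_l$ is complex diagonal and each $\Gamma_l$ is Hermitian positive semidefinite $d$-level Toeplitz. Individual terms may be singular or zero, and all factors may depend on $A$. The $\Gamma_l$ may in particular be circulants, skew-circulants, or sections of larger circulants obtained by zero padding.

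We regard $G$ as an approximate inverse and define

$$
\kappa(G)=\frac{\lambda_{\max}(GK)}{\lambda_{\min}(GK)}.
$$

Write $\operatorname{cond}_K$ for the condition number in the energy norm $\|x\|_K=(x^*Kx)^{1/2}$. The singular values of $K^{-1/2}AK^{-1/2}$ are $|\lambda+\imath|/(\lambda+1)$, where $\lambda>0$ runs over the eigenvalues of $T-D$. They lie in $[1/\sqrt2,1]$. For every nonsingular $G$, we therefore have

$$
2^{-1/2}\le\frac{\operatorname{cond}_K(GA)}{\operatorname{cond}_2(K^{1/2}GK^{1/2})}\le2^{1/2}.\tag{3.2}
$$

In particular, for positive definite $G$ the number $\kappa(G)$ is, up to a factor $\sqrt2$, the condition number of the preconditioned complex system.

**Method 3.1 (The diagonal–circulant–diagonal iteration method).** Given $G\in\mathcal G_m$, a parameter $\zeta\in\mathbb C$ and an initial vector $x^{(0)}$, compute

$$
x^{(k+1)}=x^{(k)}+\zeta G(\mathbf b-Ax^{(k)}),\qquad k=0,1,\dots
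$$

The following elementary result shows that $\kappa(G)$ determines the contraction factor of this method.

**Theorem 3.1.** *For every positive definite $G$,*

$$
1-\frac4{\kappa(G)}\le\min_{\zeta\in\mathbb C}\|I-\zeta GA\|_{G^{-1}}\le1-\frac1{4\kappa(G)} .
$$

*The upper bound holds with $\zeta=(1-\imath)/(2\lambda_{\max}(GK))$.*

*Proof.* Let $H=G^{1/2}KG^{1/2}$, with extreme eigenvalues $\lambda_-\le\lambda_+$. We have $(1-\imath)A=K-\imath(T-D-I)$ and $-K\preceq T-D-I\preceq K$. Thus

$$
X:=(1-\imath)G^{1/2}AG^{1/2}=H^{1/2}(I-\imath S)H^{1/2}
$$

with $S$ Hermitian and $\|S\|\le1$. The Hermitian parts satisfy $\operatorname{Re}X=H$ and $\operatorname{Re}X^{-1}\succeq H^{-1}/2$. Testing the latter with $Xu$ gives $\|Xu\|^2\le2\lambda_+u^*Hu$. Consequently

$$
\Bigl\|u-\frac{Xu}{2\lambda_+}\Bigr\|^2\le\|u\|^2-\frac{u^*Hu}{2\lambda_+}\le\Bigl(1-\frac1{2\kappa(G)}\Bigr)\|u\|^2,
$$

which proves the upper bound.

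Conversely, $\|X\|\ge\lambda_+$ and $\|X^{-1}\|\ge1/(2\lambda_-)$. If $\|I-zX\|=1-\epsilon<1$, then $\|zX\|\le2$ and $\|(zX)^{-1}\|\le1/\epsilon$. Hence $\kappa(G)/2\le2/\epsilon$. $\square$

**Remark 3.1.** The method can be accelerated. The PMHSS step [15] satisfies

$$
\bigl\|I-\tfrac{1-\imath}2K^{-1}A\bigr\|_K\le2^{-1/2},\qquad\bigl\|\tfrac{1-\imath}2K^{-1}A\bigr\|_K\le2^{-1/2}.
$$

Replace $K^{-1}$ by $O(\sqrt{\kappa(G)})$ Chebyshev steps preconditioned by $G$, so that the inner relative error is at most $1/4$ in the energy norm. The outer iteration then contracts by a factor at most $5/(4\sqrt2)<0.89$.

## 4. Preconditioning

We first state the construction for one term. It is

$$
G=\mu^{-1}W\bigl(C_\alpha+C_{(\alpha+1)/2}+R^{-(\alpha+1)/2}I\bigr)^{-1}W,\qquad W=\operatorname{diag}\bigl(\delta(x)^{(\alpha-1)/4}\bigr).\tag{4.1}
$$

The weight damps the boundary values that a periodic solver produces. On its own, it would also make $G$ too small near the boundary. The lower order of the circulant compensates for this.

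For $m$ terms we divide the distances to the boundary into $m$ geometric ranges. If $R<2^m$, we first replace $m$ by $\max\{1,\lfloor\log_2R\rfloor\}$. Put $q=R^{1/m}$ and $r_l=q^l$, so that either $m=1$ or $q\ge2$. On $[1,R]$ define $\vartheta_0\equiv\pi/2$, $\vartheta_m\equiv0$, and

$$
\vartheta_l(\xi)=\frac\pi2\min\bigl\{1,\max\{0,2\xi/r_l-1\}\bigr\}\quad(1\le l<m),\qquad
\eta_l=\sin\vartheta_{l-1}\cos\vartheta_l\quad(1\le l\le m).
$$

The transition intervals $(r_l/2,r_l)$ are disjoint. Hence at most two of the $\eta_l$ are nonzero at any point, and

$$
\sum_l\eta_l^2=1,\qquad\operatorname{supp}\eta_l\subset[r_{l-1}/2,r_l],\qquad|\eta_l'(\xi)|\le\pi/\xi\ \text{ a.e.}
$$

With $\psi_l(\xi)=\xi^\nu\eta_l(\xi)$, set

$$
W_l=\operatorname{diag}\bigl(\psi_l(\delta(x))\bigr),\qquad B_l=r_{l-1}^{2\nu}C_\alpha+C_\sigma+r_l^{-\sigma}I,\qquad G=\mu^{-1}\sum_{l=1}^mW_lB_l^{-1}W_l .\tag{4.2}
$$

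Each $B_l$ is a positive definite circulant, and $G\in\mathcal G_m$. For $m=1$ this is (4.1). Below, a function of $\xi$ is identified with the grid function obtained by setting $\xi=\delta(x)$.

We need two multiplier estimates. The first is a localization estimate of the familiar IMS type.

**Lemma 4.1.**

(i) *Let $\phi_1,\dots,\phi_m$ be Lipschitz functions on $[1,R]$, at most two of which are nonzero at any point. Suppose that $|\phi_l|\lesssim1$ and $|\phi_l'(\xi)|\lesssim1/\xi$. Then, for $p\in\{\alpha,\sigma\}$,*

$$
\sum_l\mathcal E_p(\phi_lu)\lesssim\mathcal E_p(u)+\mathcal H_p(u).
$$

(ii) *For every $u$, we have $\mathcal E_\sigma(\delta^{-\nu}u)\lesssim\mathcal E_\alpha(u)+\mathcal H_\alpha(u)$.*

*Proof.* Call a step *short* if $t\le\delta(x)/2$, and *long* otherwise. Along a short step, $\delta$ stays between $\delta(x)/2$ and $3\delta(x)/2$. For a long step, $\delta(x)$ and $\delta(y)$ are both less than $3t$.

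For (i), write

$$
(\phi_lu)(y)-(\phi_lu)(x)=\phi_l(y)\bigl(u(y)-u(x)\bigr)+\bigl(\phi_l(y)-\phi_l(x)\bigr)u(x).
$$

We have $\sum_l|\phi_l(y)|^2\lesssim1$. At most four of the differences $\phi_l(y)-\phi_l(x)$ are nonzero, so

$$
\sum_l|\phi_l(y)-\phi_l(x)|^2\lesssim\min\{1,t^2/\delta(x)^2\}.
$$

By (2.2), the sum over $t$ of $a_t^{(p)}$ times the right-hand side is $\lesssim\delta(x)^{-p}$. This proves (i).

For (ii), put $z=\delta^{-\nu}u$ and note that $\mathcal H_\sigma(z)=\mathcal H_\alpha(u)$. On long steps we use $|z(y)-z(x)|^2\le2|z(x)|^2+2|z(y)|^2$. By (2.2), these steps contribute $\lesssim\mathcal H_\sigma(z)$. On short steps,

$$
|z(y)-z(x)|^2\lesssim\delta(x)^{-2\nu}|u(y)-u(x)|^2+t^2\delta(x)^{-2\nu-2}|u(x)|^2 .
$$

The second term contributes $\lesssim\mathcal H_\alpha(u)$, again by (2.2). It remains to bound the first term.

If $\alpha<2$, then on short steps $a_t^{(\sigma)}\delta(x)^{-2\nu}\lesssim t^{-1-\alpha}\lesssim a_t^{(\alpha)}$. The contribution is thus $\lesssim\mathcal E_\alpha(u)$.

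If $\alpha=2$, bound $|u(y)-u(x)|^2$ by $t$ times the sum of the squared differences over the $t$ unit edges of the step. An edge starting at $x'$ lies in at most $t$ short steps of length $t$. Each of them has $t\le\delta(x')$ and $\delta(x)\asymp\delta(x')$. The total weight of this edge is therefore

$$
\lesssim\delta(x')^{-2\nu}\sum_{t\le\delta(x')}a_t^{(\sigma)}t^2\lesssim\delta(x')^{2-\sigma-2\nu}=1 .
$$

The contribution is again $\lesssim\mathcal E_\alpha(u)$. $\square$

**Theorem 4.1.** *For every $d\ge1$ and $m\ge1$, the matrix (4.2) satisfies*

$$
K^{-1}\lesssim G\lesssim R^{(\alpha-1)/(2m)}K^{-1}
$$

*in the sense of quadratic forms. In particular, $\kappa(G)\lesssim R^{(\alpha-1)/(2m)}$. The constants do not depend on $m$.*

*Proof.* We prove the upper bound with the factor $q^{2\nu}$. This equals $R^{s/(2m)}$ if $m$ was not replaced, and $q<4$ otherwise. We use the standard additive Schwarz identity [16, Chapter 2]

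$$
u^*G^{-1}u=\mu\min\Bigl\{\sum_lv_l^*B_lv_l:\ \sum_lW_lv_l=u\Bigr\}.\tag{4.3}
$$

*The lower bound for $G$.* Given $u$, take $z=\delta^{-\nu}u$ and $v_l=\eta_lz$. Then $\sum_lW_lv_l=\sum_l\eta_l^2u=u$. We estimate the three parts of $B_l$ in turn.

The functions $\phi_l(\xi)=(r_{l-1}/\xi)^\nu\eta_l(\xi)$ satisfy the hypotheses of Lemma 4.1(i). Hence

$$
\sum_lr_{l-1}^{2\nu}\mathcal E_\alpha(v_l)=\sum_l\mathcal E_\alpha(\phi_lu)\lesssim\mathcal E_\alpha(u)+\mathcal H_\alpha(u).
$$

Both parts of Lemma 4.1 give

$$
\sum_l\mathcal E_\sigma(v_l)\lesssim\mathcal E_\sigma(z)+\mathcal H_\sigma(z)\lesssim\mathcal E_\alpha(u)+\mathcal H_\alpha(u).
$$

Since $\delta\le r_l$ on the support of $v_l$, we also have $\sum_lr_l^{-\sigma}\|v_l\|^2\le\mathcal H_\sigma(z)=\mathcal H_\alpha(u)$. By (4.3) and Lemma 2.1, $G^{-1}\lesssim K$.

*The upper bound for $G$.* Let $u=\sum_l\psi_lv_l$ be any decomposition. For each step,

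$$
u(y)-u(x)=\sum_l\psi_l(y)\bigl(v_l(y)-v_l(x)\bigr)+\sum_l\bigl(\psi_l(y)-\psi_l(x)\bigr)v_l(x).
$$

The two sums have at most two and four nonzero terms, respectively. Also $\psi_l^2\le q^{2\nu}r_{l-1}^{2\nu}$. It follows that

$$
\mathcal E_\alpha(u)+\mathcal H_\alpha(u)\lesssim q^{2\nu}\sum_lr_{l-1}^{2\nu}\mathcal E_\alpha(v_l)+\sum_l\sum_xV_l(x)|v_l(x)|^2,\tag{4.4}
$$

where

$$
V_l(x)=\psi_l(x)^2\delta(x)^{-\alpha}+\sum_{\text{steps from }x}a_t^{(\alpha)}|\psi_l(y)-\psi_l(x)|^2 .
$$

The difference $|\psi_l(y)-\psi_l(x)|$ is $\lesssim t\,\delta(x)^{\nu-1}$ on short steps and at most $(3t)^\nu$ on long steps. Thus (2.2) gives $V_l(x)\lesssim\delta(x)^{-\sigma}$.

If $\delta(x)<r_{l-1}/4$, then $\psi_l(x)=0$, and $\psi_l(y)\ne0$ requires $t>r_{l-1}/4$. In this case (2.2) gives $V_l(x)\lesssim r_{l-1}^{-\sigma}$. Altogether,

$$
V_l\lesssim\max\{\delta,r_{l-1}\}^{-\sigma}.
$$

Lemma 2.2, with $p=\sigma$, $r=r_{l-1}$ and $r'=r_l$, now yields

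$$
\sum_xV_l|v_l|^2\lesssim q^{\sigma-1}v_l^*B_lv_l .
$$

The choice $\nu=s/4$ makes $\sigma-1=2\nu$. Hence the right-hand side of (4.4) is $\lesssim q^{2\nu}\sum_lv_l^*B_lv_l$. Minimizing over decompositions and applying Lemma 2.1 gives $K\lesssim q^{2\nu}G^{-1}$. $\square$

## 5. Lower bounds

A diagonal scaling can change the size of a Toeplitz matrix from place to place, but it cannot change the correlations between its entries. In $K^{-1}$, adjacent layers are only moderately correlated at the boundary and almost perfectly correlated in the interior. The first theorem turns this difference into a bound.

**Theorem 5.1.** *For every $d\ge1$, every $G\in\mathcal G_1$ satisfies $\kappa(G)\gtrsim R^{(\alpha-1)/2}$.*

*Proof.* We may assume $R\ge2$. For positive definite $F$ and $1\le j<M$, define

$$
Q_j(F)=\max_{y\ne0}\ \frac{(e_j\otimes y)^*F(e_j\otimes y)}{\min_z\,(e_j\otimes y+e_{j+1}\otimes z)^*F(e_j\otimes y+e_{j+1}\otimes z)} .
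$$

Write $G=W\Gamma W^*$. The matrix $W$ is nonsingular, so an invertible substitution in $y$ and $z$ gives $Q_j(G)=Q_j(\Gamma)$. Since $\Gamma$ is Toeplitz in the first coordinate, this number does not depend on $j$.

Normalize $G$ so that $K^{-1}\preceq G\preceq\kappa K^{-1}$, where $\kappa=\kappa(G)$. Then, for every $j$,

$$
\kappa^{-1}Q_j(K^{-1})\le Q_j(G)=Q_1(G)\le\kappa\,Q_1(K^{-1}).
$$

Lemma 2.3(i) bounds the numerator in $Q_1(K^{-1})$, and $\|K\|\lesssim\mu$ bounds its denominator from below. Hence $Q_1(K^{-1})\lesssim1$.

For $j=\lfloor R/2\rfloor$, take $y$ from Lemma 2.3(ii) and $z=-y$. Lemma 2.3(i) with $t=1$ then gives $Q_j(K^{-1})\gtrsim R^s$. Therefore $\kappa^2\gtrsim R^s$. $\square$

**Remark 5.1.** Without scaling, the best order is $R^{\alpha-1}$. Indeed, the diagonal blocks of a Toeplitz matrix $G$ coincide, so Lemma 2.3(i) and (ii) give $\kappa(G)\gtrsim R^s$. Conversely, $G=\mu^{-1}(C_\alpha+R^{-\alpha}I)^{-1}$ has $\kappa(G)\lesssim R^s$, by Lemma 2.1 and by Lemma 2.2 with $r=1$ and $r'=R$. For $\alpha=2$ this recovers the order found in [3, 4].

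For sums, the correlations of $G$ are no longer translation invariant. We show instead that, apart from a part of rank one, each term can serve only a limited range of distances to the boundary.

**Theorem 5.2.** *Let $d=1$. For every $m\ge1$, every $G\in\mathcal G_m$ satisfies*

$$
\kappa(G)\gtrsim R^{(\alpha-1)/(2m)},
$$

*with a constant independent of $m$.*

*Proof.* We may assume $R\ge6$. Normalize $G$ so that $K^{-1}\preceq G\preceq\kappa K^{-1}$. Let $x_k=3^k$ for $1\le k\le N$, where $N$ is the largest integer with $3^N\le R/2$. By Lemma 2.3(iii), there is a constant $b_1\in(0,1]$ such that

$$
Z:=\mu\bigl[(x_kx_{k'})^{-s/2}G_{x_k,x_{k'}}\bigr]_{k,k'=1}^N\succeq b_1I .\tag{5.1}
$$

*Splitting one term.* Consider a nonzero term $W\Gamma W^*$ of (3.1), with $W=\operatorname{diag}(w_j)$. Rescale its factors so that $\Gamma$ has unit diagonal, and put

$$
\varphi(t)=1-|\Gamma_{1+t,1}|^2\in[0,1].
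$$

The Schur complement $\Gamma-\Gamma e_1e_1^*\Gamma$ is positive semidefinite, and its $j$th diagonal entry is $\varphi(j-1)$. The contribution of this term to $Z$ is therefore a matrix of rank at most one plus a positive semidefinite matrix with diagonal entries

$$
z_k=\mu\,x_k^{-s}|w_{x_k}|^2\varphi(x_k-1).
$$

*The range of one term.* Since $\Gamma$ is Toeplitz,

$$
(e_j-e_{j+t})^*W\Gamma W^*(e_j-e_{j+t})\ge|w_j|^2+|w_{j+t}|^2-2|w_j||w_{j+t}||\Gamma_{1+t,1}|\ge|w_j|^2\varphi(t).
$$

Moreover $W\Gamma W^*\preceq G\preceq\kappa K^{-1}$. Lemma 2.3(i) thus gives a constant $b_2\ge1$ such that

$$
\mu|w_j|^2\le b_2\kappa j^s,\qquad \mu|w_j|^2\varphi(t)\le b_2\kappa t^s\quad(j+t\le M).\tag{5.2}
$$

Let $k'\le k$, and note that $x_k+x_{k'}\le M$. Exchanging the two factors $\varphi$ in the product $z_kz_{k'}$ gives

$$
z_kz_{k'}=\frac{\bigl(\mu|w_{x_k}|^2\varphi(x_{k'}-1)\bigr)\bigl(\mu|w_{x_{k'}}|^2\varphi(x_k-1)\bigr)}{(x_kx_{k'})^s}\le(b_2\kappa)^2\,3^{-s(k-k')}.
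$$

Here the first factor was bounded by the second estimate in (5.2), and the second factor by the first estimate and $\varphi\le1$.

Consequently, for $0<\xi\le b_1$, at most $1+\frac2s\log_3(b_2\kappa/\xi)$ indices satisfy $z_k>\xi$. Integrating over $\xi$ yields

$$
\sum_k\min\{b_1,z_k\}=\int_0^{b_1}\#\{k:z_k>\xi\}\,d\xi\le b_1\Bigl(1+\frac2s\log_3\frac{e\,b_2\kappa}{b_1}\Bigr).\tag{5.3}
$$

*Adding the terms.* We have $Z=Z'+E$ with $\operatorname{rank}Z'\le m$ and $E\succeq0$. Each diagonal entry $E_{kk}$ is the sum of the numbers $z_k$ belonging to the individual terms.

Let $\mathcal J=\{k:E_{kk}<b_1\}$. By (5.1), the principal submatrix $E_{\mathcal{JJ}}$ is at least $b_1I$ on the kernel of $Z'_{\mathcal{JJ}}$. This kernel has dimension at least $|\mathcal J|-m$, so $\operatorname{tr}E_{\mathcal{JJ}}\ge b_1(|\mathcal J|-m)$. Adding $b_1$ for each index outside $\mathcal J$ gives

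$$
b_1(N-m)\le\sum_k\min\{b_1,E_{kk}\}.
$$

The function $\xi\mapsto\min\{b_1,\xi\}$ is subadditive on $[0,\infty)$. Applying (5.3) to each term, we obtain

$$
N\le m\Bigl(2+\frac2s\log_3\frac{e\,b_2\kappa}{b_1}\Bigr).
$$

Since $3^N>R/6$, this implies

$$
\kappa\ge\frac{b_1}{3^se\,b_2}\,(R/6)^{s/(2m)}\gtrsim R^{s/(2m)}.\qquad\square
$$

**Remark 5.2.** For $d=1$, Theorems 4.1 and 5.2 give

$$
\inf_{G\in\mathcal G_m}\kappa(G)\asymp R^{(\alpha-1)/(2m)}\qquad\text{for all }m\ge1 .
$$

For $R\ge2$, a bounded condition number therefore requires a number of terms proportional to $\log R$, and $\lceil\log_2R\rceil$ terms suffice. By Theorem 3.1, the best contraction factor of Method 3.1 in the $G^{-1}$-norm is $1-\Theta(R^{-(\alpha-1)/(2m)})$. For $m=1$, the displayed formula and this contraction factor hold in every dimension.

Finally, we allow non-Hermitian products

$$
P=W_1\widehat CW_2,\tag{5.4}
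$$

with arbitrary nonsingular complex diagonal matrices $W_1,W_2$ and an arbitrary nonsingular complex circulant $\widehat C$. This class contains (1.2) for every $D$ and $\omega$. Put $\operatorname{cr}(Y)=\min_{\|u\|=1}|u^*Yu|$ and

$$
Y=K^{1/2}P^{-1}K^{1/2},\qquad\widehat\kappa(P)=\frac1{\operatorname{cr}(Y)\operatorname{cr}(Y^{-1})}\in[1,\infty].
$$

This is the quantity that appears in the field-of-values estimate for GMRES [17], applied to $Y$. It equals $\kappa(P^{-1})$ when $P$ is positive definite, and it is at most $2$ for $P=A$.

**Theorem 5.3.** *Let $d=1$, and let $P$ have the form (5.4).*

(a) *We have $\widehat\kappa(P)\gtrsim R^{(\alpha-1)/2}$ and $1-\|I-P^{-1}K\|_K\lesssim R^{-(\alpha-1)/2}$.*

(b) *If the numerical range of $P$ lies in a sector with vertex $0$ and half-angle $\phi<\pi/2$, then*

$$
\operatorname{cond}_K(P^{-1}A)\gtrsim\cos^4\!\phi\;R^{(\alpha-1)/2}.
$$

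(c) *Let $M\ge4$ be even and $\widehat C=C+(\omega+\imath)I$, where $\omega>0$ and $C$ is the Strang circulant of $T$ used in [2]. Then, for all $W_1$ and $W_2$,*

$$
\operatorname{cond}_K(P^{-1}A)\gtrsim R^{\alpha-1}/(1+\omega).
$$

*Proof.* The product $P_{jj}(P^{-1})_{jj}$, known as a relative gain [18], is unchanged by diagonal scalings. It therefore equals $\Pi:=\widehat C_{11}(\widehat C^{-1})_{11}$ for every $j$.

Let $\pi_j=K_{jj}(K^{-1})_{jj}$. Testing $Y$ with $K^{-1/2}e_j$ and $Y^{-1}$ with $K^{1/2}e_j$ gives

$$
\pi_j/\widehat\kappa(P)\le|\Pi|\le\operatorname{cond}_2(Y)\,\pi_j .\tag{5.5}
$$

Since $K_{jj}\asymp\mu$, Lemma 2.3 gives $\pi_1\lesssim1$. For $R\ge2$, it also gives $\pi_{\lfloor R/2\rfloor}\gtrsim R^s$.

(a) We have $\|Y^{-1}\|\le1/\operatorname{cr}(Y)$ and $\|Y\|\le1/\operatorname{cr}(Y^{-1})$, so $\operatorname{cond}_2(Y)\le\widehat\kappa(P)$. Now (5.5) yields $\widehat\kappa(P)^2\gtrsim R^s$, which is trivial for $R<2$.

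Next suppose that $\|I-Y\|=1-\epsilon<1$. Then $\operatorname{cr}(Y)\ge\epsilon$. Also $\|Y^{-1}v-v\|\le\|Y^{-1}v\|$ for all $v$, which implies $\operatorname{Re}Y^{-1}\succeq I/2$. Hence $\epsilon\le2/\widehat\kappa(P)$.

(b) After multiplying $P$ by a unimodular number, we can write $Y^{-1}=H^{1/2}(I+\imath S)H^{1/2}$ with $H\succ0$, $S=S^*$ and $\|S\|\le\tan\phi$. Then $\operatorname{Re}Y^{-1}=H$ and $\operatorname{Re}Y\succeq\cos^2\!\phi\;H^{-1}$. It follows that

$$
\cos^2\!\phi\;\widehat\kappa(P)\le\operatorname{cond}_2(H)\le\operatorname{cond}_2(Y)/\cos^2\!\phi .
$$

Apply (a) and (3.2).

(c) For $\theta_k=2\pi k/M\in(-\pi,\pi]$, the eigenvalues of $C$ are

$$
\lambda_k=\mu\Bigl(c_0+2\sum_{1\le t<M/2}c_t\cos t\theta_k\Bigr),\qquad0\le\lambda_k\lesssim\mu\bigl(|\theta_k|^\alpha+M^{-\alpha}\bigr).
$$

The numbers $1/(\lambda_k+\omega+\imath)$ all lie in one quadrant. There are $\gtrsim M/R$ indices with $|\theta_k|\le1/R$, and each has $|\lambda_k+\omega+\imath|\lesssim(1+\omega)\mu R^{-\alpha}$. Thus

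$$
|(\widehat C^{-1})_{11}|\ge\frac1{\sqrt2\,M}\sum_k\frac1{|\lambda_k+\omega+\imath|}\gtrsim\frac{R^s}{(1+\omega)\mu}.
$$

Since $|\widehat C_{11}|\ge\mu c_0$, the claim follows from (3.2) and from (5.5) with $j=1$. $\square$

**Remark 5.3.** The restrictions in these theorems matter. Sine transform preconditioners contain a Hankel part, and the Gohberg–Semencul formula [19] for $(T+I)^{-1}$ uses products of Toeplitz matrices and a subtraction. Neither has the form (3.1), and both can give bounded condition numbers for $d=1$. Also, GMRES can remove a few outlying eigenvalues cheaply. We therefore claim no lower bound on its iteration count, and we do not claim that (4.1) makes it faster than (1.2) does.

## 6. Implementation and complexity

The matrix (4.2) does not depend on $D$. Its diagonal factors and the eigenvalues of the $B_l$ can be computed once and reused at every time level.

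**Algorithm 6.1 (Compute $z=Gv$).** Set $z=0$. For $l=1,\dots,m$:

1. Compute $y=\operatorname{FFT}(W_lv)$.
2. Divide $y$ entrywise by the eigenvalues of $\mu B_l$.
3. Update $z=z+W_l\operatorname{IFFT}(y)$.

For $m=1$, this requires one forward and one inverse transform of a complex vector, as (1.2) does, and one more diagonal multiplication.

By Theorem 4.1 and Remark 3.1, the energy-norm error for $Ax=\mathbf b$ is reduced by a factor $\varepsilon\le1/2$ in

$$
O\bigl(m\,R^{(\alpha-1)/(4m)}\,M^d\log M\,\log(1/\varepsilon)\bigr)
$$

operations, in every dimension. For the Laplacian with a fixed time step and $m=1$, this amounts to $O(M^{1/4}\log(1/\varepsilon))$ preconditioned steps. The condition number in [3] gives the bound $O(M^{1/2}\log(1/\varepsilon))$. We have not optimized the constants, and we report no numerical experiments.

## 7. Concluding remarks

For bounded repulsive potentials, diagonal scaling reduces the best condition number of a positive definite circulant preconditioner from order $R^{\alpha-1}$ to exactly the order $R^{(\alpha-1)/2}$, in every dimension. In one dimension, a positive sum of $m$ scaled circulants reaches the order $R^{(\alpha-1)/(2m)}$ and no better. Within these classes, a dependence on the mesh that weakens as $\alpha$ decreases is unavoidable for any fixed number of terms.

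Three questions remain open. Firstly, Theorem 4.1 holds for all $d$ and $m$, but we have proved a matching lower bound only when $d=1$ or $m=1$. Secondly, our optimal product is scaled on both sides, and we do not know the optimal exponent for a single diagonal factor as in (1.2). Thirdly, our constants depend on $\Lambda$, and the joint dependence on the mesh and on a strong potential is still to be determined.

## References

[1] D. Wang, A. Xiao, W. Yang, A linearly implicit conservative difference scheme for the space fractional coupled nonlinear Schrödinger equations, J. Comput. Phys. 272 (2014).

[2] F.-Y. Zhang, X. Yang, C. Chen, Diagonal and normal with Toeplitz-block splitting iteration method for space fractional coupled nonlinear Schrödinger equations with repulsive nonlinearities, arXiv:2309.11106.

[3] R. H. Chan, T. F. Chan, Circulant preconditioners for elliptic problems, J. Numer. Linear Algebra Appl. 1 (1992), 77–101.

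[4] T. Huckle, A note on skewcirculant preconditioners for elliptic problems, Numer. Algorithms 2 (1992).

[5] T. A. Manteuffel, S. V. Parter, Preconditioning and boundary conditions, SIAM J. Numer. Anal. 27 (1990), 656–694.

[6] S. Serra Capizzano, E. Tyrtyshnikov, Any circulant-like preconditioner for multilevel matrices is not superlinear, SIAM J. Matrix Anal. Appl. 21 (1999), 431–439.

[7] D. Noutsos, S. Serra Capizzano, P. Vassalos, Matrix algebra preconditioners for multilevel Toeplitz systems do not insure optimal convergence rate, Theoret. Comput. Sci. 315 (2004), 557–579.

[8] D. Noutsos, S. Serra-Capizzano, P. Vassalos, Essential spectral equivalence via multiple step preconditioning and applications to ill conditioned Toeplitz matrices, arXiv:1404.5332.

[9] C. Chen, X. Yang, F.-Y. Zhang, Sine-transform-based fast solvers for Riesz fractional nonlinear Schrödinger equations with attractive nonlinearities, arXiv:2410.03643.

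[10] P. Concus, G. H. Golub, Use of fast direct methods for the efficient numerical solution of nonseparable elliptic equations, SIAM J. Numer. Anal. 10 (1973), 1103–1120.

[11] M. K. Ng, J. Pan, Approximate inverse circulant-plus-diagonal preconditioners for Toeplitz-plus-diagonal matrices, SIAM J. Sci. Comput. 32 (2010), 1442–1464.

[12] Z.-Z. Bai, K.-Y. Lu, J.-Y. Pan, Diagonal and Toeplitz splitting iteration methods for diagonal-plus-Toeplitz linear systems from spatial fractional diffusion equations, Numer. Linear Algebra Appl. 24 (2017), e2093.

[13] F. Alouges, M. Averseng, New preconditioners for the Laplace and Helmholtz integral equations on open curves: analytical framework and numerical results, Numer. Math. 148 (2021).

[14] C. Çelik, M. Duman, Crank–Nicolson method for the fractional diffusion equation with the Riesz fractional derivative, J. Comput. Phys. 231 (2012), 1743–1750.

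[15] Z.-Z. Bai, M. Benzi, F. Chen, On preconditioned MHSS iteration methods for complex symmetric linear systems, Numer. Algorithms 56 (2011), 297–317.

[16] A. Toselli, O. Widlund, Domain Decomposition Methods: Algorithms and Theory, Springer, 2005.

[17] M. Eiermann, O. G. Ernst, Geometric aspects of the theory of Krylov subspace methods, Acta Numer. 10 (2001), 251–312.

[18] E. H. Bristol, On a new measure of interaction for multivariable process control, IEEE Trans. Automat. Control 11 (1966), 133–134.

[19] I. Gohberg, A. Semencul, On the inversion of finite Toeplitz matrices and their continuous analogs, Mat. Issled. 7 (1972), 201–223.
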